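\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\step}[1]{\subsubsection*{\textbf{#1}}}

\begin{document}

\title{The complexity of minimizing switches in multilevel control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how hard it is to minimize the number of switches of a multilevel control, a step function with prescribed rational levels, that steers a single-input linear system in $\RR^N$ to zero. Two lower bounds hold for every finite set of at least two levels. On the fixed horizon $2\pi$, already for conservative dynamics, it is NP-hard to distinguish data that are controlled up to an error $2^{-N}$ with $N^\varepsilon$ switches from data for which an error $N^{-\varepsilon}$ requires more than $N^{1-\varepsilon}$ switches. When the horizon is free, the minimal number of switches is not computable, even for one fixed system (with imaginary spectrum and a Jordan block) and along one arithmetic progression of computable data. If the horizon is free and the lowest level is zero, no algorithm approximates the minimum to within any function of it, even for rational data with a positive tolerance.
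\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the number of switches of multilevel controls for linear systems with one input. These controls are step functions with values in a prescribed finite set. Biccari and Zuazua \cite{BZ} proposed to build them by minimizing a convex functional of the adjoint state, with a piecewise linear penalization whose slopes are the levels. The resulting controls move only between neighbouring levels, but they switch as often as the adjoint state dictates. The first open problem of \cite[Section 6]{BZ} asks for the least number of switches that steers a datum to zero in a given time, and the second for a sharper description of the solvable data. For selective harmonic modulation (\cite{BEO,BZ2}), the same authors ask in \cite[Section 5]{BZ2} for a cost functional that yields the fewest switches, and suggest a total variation term.

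We show that there are strong limits to any such improvement. On a fixed horizon we exhibit conservative systems of dimension $N$ for which $2N$ switches suffice, while reaching $N^{1-\varepsilon}$ is NP-hard even on data for which $N^\varepsilon$ are enough. On a free horizon, with Jordan blocks on the imaginary axis, the set of data solvable with $K$ switches can encode the halting problem. Both results hold for any rational levels. When the lowest level is zero, undecidability persists under a tolerance and with an arbitrarily large gap in the number of switches.

The switches of time-optimal controls have long been studied (see \cite{DOM,QWY} for recent results). Those works count the switches of one particular control, whereas we minimize over all controls. On the complexity side, sparse solutions of arbitrary linear equations are hard to approximate (\cite{AK}), and hardness is known for binary controls with arbitrary linear constraints on the switching times (\cite{Bu}). Undecidability is known for discrete-time linear systems whose control set is a finite union of affine subspaces (\cite{FOPSW}), for products of non-commuting matrix exponentials (\cite{OPSW}) and for digitized quantum control (\cite{BP}). For continuous-time linear systems, \cite{DP} gives decidable cases of reachability and hardness relative to the continuous Skolem problem. In our setting there is one scalar input, the levels are fixed in advance, and the target is the origin. Everything must therefore be encoded in the moments of a step function against a translation-invariant space of functions. We know of no earlier inapproximability or undecidability result for this problem.

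We borrow several ideas. Encoding hard problems by roots of unity and Chinese remaindering goes back to Plaisted \cite{Pl}. Using rotations to force continuous times into a lattice, and then invoking Hilbert's tenth problem, is the strategy of \cite{OPSW}. Copying a variable along a cycle of marginal constraints is in the spirit of \cite{DO}. We also use Prony's uniqueness argument and an extremal construction from the Markov moment problem (\cite{KN}).

Section \ref{sec:problem} fixes the setting and states three theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:cons} draws consequences for control design and for the controllability time, and Section \ref{sec:end} lists what remains open. Four lemmas are deferred to the Appendix.

\section{Problem formulation and main results}\label{sec:problem}

Let $A\in\RR^{N\times N}$ and $B\in\RR^N$, and consider
\begin{equation}\label{eq:system}
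x'(t)=Ax(t)+Bu(t),\quad t\in(0,T),\qquad x(0)=x_0 .
\end{equation}
Throughout, $\NN=\{0,1,2,\ldots\}$, and $\mathcal R=\{\rho_1<\dots<\rho_L\}\subset\QQ$ is a fixed set of $L\ge2$ levels.

\begin{definition}
A \emph{multilevel control} is a step function $u:(0,T)\to\mathcal R$. Its \emph{switches} are its jump points in $(0,T)$. It is a \emph{staircase control} if every jump joins two consecutive levels. We denote by $\kappa(x_0)\in\NN\cup\{\infty\}$ the least number of switches of a staircase control with $x(T)=0$, where $T>0$ may be chosen freely.
\end{definition}

All the controls that we construct use only two consecutive levels, and all our lower bounds apply to arbitrary multilevel controls. The results are thus the same with or without the staircase requirement.

We extend controls by zero outside $(0,T)$ and set
\[
\Phi(u):=-\int_0^\infty e^{-tA}B\,u(t)\,dt,\qquad\text{so that}\qquad x(T)=e^{TA}\big(x_0-\Phi(u)\big).
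\]

All our examples belong to one family. Given a finite set $\mathcal H\subset\NN$ of harmonics and multiplicities $d_l\geq1$, with $d_0=1$ if $0\in\mathcal H$, the associated \emph{harmonic system} is
\begin{equation}\label{eq:harmonic}
x_{l,0}'=-il\,x_{l,0}+u,\qquad x_{l,j}'=-il\,x_{l,j}-j\,x_{l,j-1}\qquad(l\in\mathcal H,\ 1\le j<d_l).
\end{equation}
Here $x_{0,0}$ is real and the other coordinates are complex. Taking real and imaginary parts gives a pair $(A,B)$ with integer entries, and
\begin{equation}\label{eq:moments}
\big(e^{-tA}B\big)_{l,j}=t^je^{ilt}.
\end{equation}
The $N$ real components of this vector are linearly independent functions, so the Kalman rank condition holds. If all $d_l=1$, then $A=-A^\top$ and $e^{2\pi A}=I$. We treat two situations.

\medskip
\paragraph{\emph{Case 1: fixed horizon}} This is the setting of the first open problem in \cite{BZ}. We use rational data and allow a final error, so that exact arithmetic plays no role.

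\begin{theorem}\label{thm:NP}
Fix $\mathcal R$ and a rational $\varepsilon\in(0,1/2)$, and let $T=2\pi$. Given a conservative harmonic system of dimension $N$ with $\mathcal H\subset[0,N]$, and given $x_0\in\QQ^N$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(Y)] Some staircase control with at most $N^\varepsilon$ switches gives $|x(T)|\le2^{-N}$.
\item[(N)] Every multilevel control with $|x(T)|\le N^{-\varepsilon}$ has more than $N^{1-\varepsilon}$ switches.
\end{itemize}
This remains true if one only considers inputs for which some staircase control with at most $2N$ switches gives $|x(T)|\le2^{-N}$.
\end{theorem}

\paragraph{\emph{Case 2: free horizon}} Since the levels bound the amplitude, it is natural to let the horizon be as large as needed, as in \cite[Theorem 2.3]{BZ}. In the next two statements, $E\subset\NN$ is any infinite recursively enumerable set containing $0$. In particular, $E$ may be undecidable. A vector is \emph{computable} if an algorithm approximates it to any requested accuracy.

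\begin{theorem}\label{thm:universal}
For every $\mathcal R$ and $E$ there is an integer $K$ with the following property. Consider the harmonic system with $\mathcal H=\{1,\ldots,2K+4\}$, $d_1=3$ and $d_l=1$ for $l>1$. There are computable vectors $y,z\in\RR^N$ such that, for all $\nu\in\NN$,
\[
\kappa(y+\nu z)=K\quad\text{if }\nu\in E,\qquad\qquad K<\kappa(y+\nu z)<\infty\quad\text{if }\nu\notin E.
\]
\end{theorem}

\begin{theorem}\label{thm:gap}
Assume that $\rho_1=0$. There are constants $K_0$ and $C_0$, depending only on $E$, with the following property. For every integer $J\ge K_0$ there are a harmonic system with all $d_l\le3$ and $N\le C_0J$, computable vectors $y,z\in\RR^N$, and $\delta>0$ such that, for all $\nu\in\NN$:
\begin{itemize}
\item[1.] $\kappa(y+\nu z)<\infty$;
\item[2.] if $\nu\in E$, then $\kappa(y+\nu z)\le K_0$;
\item[3.] if $\nu\notin E$, then no multilevel control with at most $J$ switches, on any horizon, steers to zero a point within distance $\delta$ of $y+\nu z$.
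\end{itemize}
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

We fix a constant $c\in(0,1]$ such that all the normalized levels $(\rho_k-\rho_1)/(\rho_2-\rho_1)$ belong to $\{0,1\}\cup[1+c,\infty)$. The following observation is used twice.
\begin{itemize}
\item[$(*)$] If a finite sum of normalized levels is less than $c$, then all its terms vanish. If it differs from $1$ by less than $c$, then one term equals $1$ and the others vanish.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:NP}]
We reduce from three-dimensional matching, which is NP-complete (\cite{Ka}). An instance is a set $X\subset\{1,\ldots,n\}^3$. It is positive if there is a matching, that is, a subset of $X$ in which each value occurs exactly once in each coordinate. The argument has three steps.

\step{Step 1: the reduction}
We may assume that we are given rational weights $\lambda_e\in[0,1]$, $e\in X$, with
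\[
\sum_{e\in X:\ e_j=a}\lambda_e=1\qquad(1\le j\le3,\ 1\le a\le n).
\]
Indeed, linear programming finds such weights if they exist. If they do not, the instance is negative, and we replace it by the negative instance $\{(1,1,1),(1,2,2),(2,1,2),(2,2,1)\}$ with weights $1/2$. By adding triples $(a,a,a)$ on new elements, we may also assume that $n$ exceeds any given constant.

The numbers $p_1=2n+1$, $p_2=2n+3$, $p_3=2n+5$ are odd and pairwise coprime. Let $q=p_1p_2p_3$, and divide $(0,2\pi)$ into the cells $(m\pi/q,(m+1)\pi/q)$. We index them by
\[
m\in\ZZ/2q\ZZ\cong\ZZ/2\ZZ\times G,\qquad G:=\prod_{j=1}^3\ZZ/p_j\ZZ,
\]
and regard $X$ as a subset of $G$. For $e\in X$, let $\bar v=\lambda_e$ on the cell $(0,e)$ and $\bar v=1-\lambda_e$ on the cell $(1,e)$. Let $\bar v=0$ on all other cells. Put
\[
\mathcal D=\{2,q/p_1,q/p_2,q/p_3\},\qquad \Omega=2q^{\lceil4/\varepsilon\rceil},\qquad
\mathcal H=\{0\le l\le\Omega:\ b\mid l\text{ for some }b\in\mathcal D\},
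\]
and take all $d_l=1$. Then $\Omega+1\le N\le2\Omega+1$, and hence $N^\varepsilon\ge q^4$.

Let $\Delta=\rho_2-\rho_1$, let $\bar u=\rho_1+\Delta\bar v$ on $(0,2\pi)$, and let $x_0$ be a rational vector within $2^{-N}$ of $\Phi(\bar u)$. Since $N$ is polynomial in $n$ and the integrals are explicit, $(A,B,x_0)$ is computed in polynomial time. By Lemma \ref{lem:finite}, there is a staircase control $u$ with $\Phi(u)=\Phi(\bar u)$ whose switches are zeros of a nonzero trigonometric polynomial of degree at most $\Omega+1$. It has at most $2\Omega+2\le2N$ switches, as required in the last assertion of the theorem.

For a $2\pi$-periodic function $w$, write
\[
\hat w(l)=\int_0^{2\pi}w(t)e^{ilt}\,dt,\qquad S_bw(t)=\sum_{k=0}^{b-1}w\Big(t+\frac{2\pi k}{b}\Big).
\]
Then $\widehat{S_bw}(l)$ equals $b\,\hat w(l)$ if $b\mid l$, and vanishes otherwise. For $\theta\in(0,\pi/q)$, let $w_\theta(m)=w(\theta+m\pi/q)$. A shift by $q$ cells changes only the parity $\iota\in\ZZ/2\ZZ$. The shifts by multiples of $2p_j$ cells fix $\iota$ and the $j$-th residue, and run through all values of the other two. Therefore
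\begin{equation}\label{eq:marginals}
(S_2w)_\theta(\iota,g)=w_\theta(0,g)+w_\theta(1,g),\qquad
(S_{q/p_j}w)_\theta(\iota,g)=\sum_{g'\in G:\ g_j'=g_j}w_\theta(\iota,g').
\end{equation}

\step{Step 2: positive instances}
Let $X'$ be a matching. Let $v=1$ on the cells $(0,e)$ with $e\in X'$ and on the cells $(1,e)$ with $e\in X\setminus X'$, and let $v=0$ elsewhere. By \eqref{eq:marginals}, $S_b(v-\bar v)=0$ for all $b\in\mathcal D$. Hence $u=\rho_1+\Delta v$ satisfies $\Phi(u)=\Phi(\bar u)$. It has at most $2q\le N^\varepsilon$ switches, so (Y) holds.

\step{Step 3: negative instances}
Suppose that there is no matching, and that a multilevel control $u$ with $K\le N^{1-\varepsilon}$ switches gives $|x(T)|\le N^{-\varepsilon}$. Let $v=(u-\rho_1)/\Delta$ and $w=v-\bar v$, extended periodically.

We claim that for almost every $\theta$ there are $b\in\mathcal D$ and $m$ with $|(S_bw)_\theta(m)|\ge c$. Assume that this fails for a $\theta$ at which no sample point is a jump. By $(*)$ and the first identity in \eqref{eq:marginals}, $v_\theta(0,\cdot)$ is the indicator function of a subset $X'\subset X$. By the second identity, for $1\le a\le n$ the number of $e\in X'$ with $e_j=a$ differs from $1$ by less than $c\le1$. Thus $X'$ is a matching, which proves the claim. Integrating in $\theta$ and using Parseval's identity, we get
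\begin{equation}\label{eq:parseval}
\frac{c^2\pi}{q}\le\sum_{b\in\mathcal D}\|S_bw\|_{L^2(0,2\pi)}^2\le\frac{4q^2}{2\pi}\bigg(2\sum_{l\in\mathcal H}|\hat w(l)|^2+\sum_{|l|>\Omega}|\hat w(l)|^2\bigg).
\end{equation}

Below, $C$ denotes constants depending only on $\mathcal R$. The sum over $\mathcal H$ equals $\Delta^{-2}|\Phi(u)-\Phi(\bar u)|^2\le CN^{-2\varepsilon}$. For the other sum, note that $|w|\le C$ and that $w$ has at most $K+2q$ jumps per period. So $w(\cdot+\tau)-w$ vanishes outside a set of measure $(K+2q)\tau$, and
\[
\sum_{l\in\ZZ}|e^{il\tau}-1|^2|\hat w(l)|^2\le C(K+2q)\tau\qquad(\tau>0).
\]
For $|l|>\Omega$, the mean of $|e^{il\tau}-1|^2$ over $\tau\in(0,2/\Omega)$ is $2-(\Omega/l)\sin(2l/\Omega)\ge1$. The last sum in \eqref{eq:parseval} is therefore at most $C(K+2q)/\Omega\le CN^{-\varepsilon}$. We conclude that $1\le Cq^3N^{-\varepsilon}\le C/q$, which is false for large $n$. Hence (N) holds.
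\end{proof}

For the two remaining theorems we use Hilbert's tenth problem in the form given by Lemma \ref{lem:dioph}. It provides a finite set $\Gamma$, a nonzero integer matrix $M=(M_{sa})_{1\le s\le S,\,a\in\Gamma}$ whose rows sum to zero, and $g_0,g_1\in\QQ^\Gamma$, such that $\nu\in E$ if and only if
\begin{equation}\label{eq:dioph}
Mn=0,\qquad Mn^2=M(g_0+\nu g_1)
\end{equation}
has a solution $n\in\ZZ^\Gamma$. Here $n^2=(n_a^2)_{a\in\Gamma}$. Adding the same integer to all the entries of a solution gives another solution.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
The simple harmonics will fix every switching time modulo $2\pi$. The only freedom left is the period in which each switch occurs, and the Jordan block will impose \eqref{eq:dioph} on these periods. We proceed in four steps.

\step{Step 1: blocks of switches}
Choose a level $\rho\ne0$ and a neighbouring level $\rho+\Delta$, where now $\Delta$ may be negative. A \emph{block} is a finite family of times $\theta=(\theta_k)$ with fixed nonzero real weights $w_k$. Its \emph{value} is
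\begin{equation}\label{eq:F}
F(\theta)=\Big(\sum_kw_ke^{i\theta_k},\ \sum_kw_k\theta_ke^{i\theta_k}\Big)\in\CC^2.
\end{equation}
A \emph{pulse} is a closed interval, with weight $\Delta$ at its left end and $-\Delta$ at its right end. A \emph{standard block} consists of the six disjoint pulses
\begin{equation}\label{eq:standard}
[\varphi,\varphi+\eta]+\frac{j\pi}3,\qquad j\in\{0,2,3,4,5,7\},
\end{equation}
where $\varphi\in\RR$ and $\eta\in(0,\pi/3)$ is rational. Its value is zero, because
\[
\sum_kw_ke^{s\theta_k}=\Delta e^{s\varphi}(1-e^{s\eta})(1+e^{\pi s})(1+e^{2\pi s/3}+e^{4\pi s/3})
\]
has a double zero at $s=i$.

To each $a\in\Gamma$ we attach a standard block $\theta^a$, with rational $\varphi_a$ such that the intervals $[\varphi_a,\varphi_a+\eta]$ are disjoint and contained in $(0,\pi/3)$. All the pulses of these blocks are then disjoint modulo $2\pi$.

We also need a \emph{terminal block} $\theta^\infty$ of value zero. It consists of a final time of weight $-\rho$, preceded by disjoint pulses, six of which form a standard block. To build it, put the final time at $0$, where it contributes $(-\rho,0)$. By Lemma \ref{lem:rigid}, $F$ is a submersion at a standard block. So every sufficiently small value is attained by six disjoint pulses in $(-\pi,3\pi)$. A translation by $2\pi n$, $n\in\ZZ$, changes a value $(F_1,F_2)$ into $(F_1,F_2+2\pi nF_1)$. For $m$ large, take $m$ groups of six pulses of value $(\rho/m,0)$ and translate them by $-4\pi,\ldots,-4m\pi$. The total value becomes $(0,F_2)$ for some $F_2$. Continue to the left in the same way with $m'$ groups of value $(0,-F_2/m')$, for $m'$ large, and finally with a standard block.

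\step{Step 2: a generic perturbation}
We now let all the times vary, together with a parameter $\zeta\in\RR^S$, subject to
\begin{equation}\label{eq:manifold}
F(\theta^a)=\big((M^\top\zeta)_a,\,0\big)\quad(a\in\Gamma),\qquad F(\theta^\infty)=(0,0).
\end{equation}
By Lemma \ref{lem:rigid} and the implicit function theorem, the solutions near the configuration of Step 1 are parametrized analytically by a cube, with $\zeta$ among the coordinates. We take the cube so small that the disjointness and ordering properties of Step 1 persist. From now on, $k$ runs over the times of all the blocks. We claim that some point of the cube satisfies the following two conditions.
\begin{itemize}
\item[(G1)] The times $\theta_k$ are nonzero and pairwise distinct modulo $2\pi$.
\item[(G2)] If $\sum_kn_kw_ke^{i\theta_k}=0$ with integers $n_k$, then $n_k$ takes a constant value $n_a$ on each block $a\in\Gamma\cup\{\infty\}$, and $n=(n_a)_{a\in\Gamma}$ satisfies $Mn=0$.
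\end{itemize}
These conditions ask that countably many analytic functions be nonzero at the chosen point. None of the functions vanishes identically. Indeed, the tangent space at the initial configuration contains the kernel of $dF$ for each block. By Lemma \ref{lem:rigid}, the functions $\theta_k$ and $\theta_k-\theta_{k'}$, $k\ne k'$, are thus nonconstant. So is $\sum_kn_kw_ke^{i\theta_k}$, if $(n_k)$ is nonconstant on some block. If $(n_k)$ is constant on each block, this sum equals $\langle Mn,\zeta\rangle$, which vanishes identically only if $Mn=0$. Each zero set is therefore closed and nowhere dense, and the claim follows from Baire's theorem.

The point can be chosen computable. The implicit functions used here and in Step 1 are computable, as limits of contraction iterations with computable data, and the functions to be avoided can be listed effectively. At stage $j$, search for a closed rational subcube of the previous cube, of diameter less than $2^{-j}$, on which the modulus of the $j$-th function is certified to be positive. The search ends because the zero set is nowhere dense. The cubes shrink to a computable point, which we fix.

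Note that (G2), after clearing denominators, gives
\begin{equation}\label{eq:zeta}
g\in\QQ^\Gamma,\quad\langle Mg,\zeta\rangle=0\qquad\Longrightarrow\qquad Mg=0.
\end{equation}

\step{Step 3: the data}
Let $K+1$ be the total number of times, and consider the system in the statement. Its matrix $A$ is invertible. For a step function $u$ extended by zero, let $Du$ be its distributional derivative. Integration by parts gives
\begin{equation}\label{eq:Psi}
\Psi(u):=\int e^{-tA}B\,d(Du)(t)=-A\Phi(u).
\end{equation}
Define $\Psi^\nu$ by
\[
\Psi^\nu_{l,0}=\rho+\sum_kw_ke^{il\theta_k},\qquad\Psi^\nu_{1,1}=0,\qquad
\Psi^\nu_{1,2}=\sum_kw_k\theta_k^2e^{i\theta_k}+4\pi^2\big\langle M(g_0+\nu g_1),\zeta\big\rangle,
\]
and write $-A^{-1}\Psi^\nu=y+\nu z$. The vectors $y$ and $z$ are computable, and $u$ steers $y+\nu z$ to zero exactly when $\Psi(u)=\Psi^\nu$.

Suppose that
\begin{equation}\label{eq:Du}
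Du=\rho\,\delta_0+\sum_kw_k\,\delta_{\theta_k+2\pi n_k},\qquad n_k\in\ZZ.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:manifold},
\begin{equation}\label{eq:first}
\Psi_{l,0}(u)=\Psi^\nu_{l,0},\qquad\Psi_{1,1}(u)=2\pi\sum_kn_kw_ke^{i\theta_k}.
\end{equation}
If $(n_k)$ is constant on each block, then the cross terms in $(\theta_k+2\pi n_k)^2$ cancel by \eqref{eq:manifold}, and
\begin{equation}\label{eq:second}
\Psi_{1,1}(u)=2\pi\langle Mn,\zeta\rangle,\qquad
\Psi_{1,2}(u)-\Psi^\nu_{1,2}=4\pi^2\big\langle M(n^2-g_0-\nu g_1),\zeta\big\rangle.
\end{equation}

\step{Step 4: counting the switches}
Let $\nu\in E$, and take a solution $n$ of \eqref{eq:dioph} with positive entries. Translate each block $a\in\Gamma$ by $2\pi n_a$. Translate the terminal block by $2\pi n_\infty$, with $n_\infty$ any integer large enough to put it after all the others. Let $T$ be the translated final time, and let $u=\rho+\Delta$ on the pulses and $u=\rho$ on the rest of $(0,T)$. The pulses are disjoint, so $u$ is a staircase control with $K$ switches satisfying \eqref{eq:Du}. By \eqref{eq:first} and \eqref{eq:second}, $\Psi(u)=\Psi^\nu$.

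Conversely, let $u$ be a multilevel control with at most $K$ switches, on any horizon, with $\Psi(u)=\Psi^\nu$. Counting $0$ and $T$, the measure $Du$ has at most $K+2$ atoms. Project it to $\RR/2\pi\ZZ$ and subtract $\rho\delta_0+\sum_kw_k\delta_{\theta_k}$. The difference has at most $2K+4$ atoms, and its Fourier coefficients of orders $1,\ldots,2K+4$ vanish. It is therefore zero, by the Vandermonde determinant.

By (G1), the subtracted measure has $K+2$ atoms. So $Du$ has exactly one atom above each of them, with the same weight, and no others. In particular, $u$ has exactly $K$ switches and $t=0$ is an atom, so that \eqref{eq:Du} holds. By \eqref{eq:first} and (G2), $(n_k)$ is constant on each block and $Mn=0$. By \eqref{eq:second} and \eqref{eq:zeta}, $n$ solves \eqref{eq:dioph}. Hence $\nu\in E$.

Finally, given $\nu\in\NN$, choose $\nu'\in E$ with $\nu'>\nu$. Build the above controls for $0$ and $\nu'$ with the same $n_\infty$, hence with the same horizon. A convex combination of them steers $y+\nu z$ to zero, and Lemma \ref{lem:finite} gives $\kappa(y+\nu z)<\infty$.
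\end{proof}

The preceding proof relies on an exact count of atoms. To obtain a gap, we place the switches on a lattice and add high harmonics, which allow any control with few switches to be replaced by a sequence of its samples.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
There are three steps.

\step{Step 1: a configuration of integers}
Without changing the solutions of \eqref{eq:dioph}, we append to $M$ the negative of each row, and we scale $M$ so that $Mg_0$ and $Mg_1$ are integer vectors. We still write $S$ for the number of rows.

For each entry $M_{sa}$, create $|M_{sa}|$ \emph{slots} with row $s$, column $a$ and the sign of $M_{sa}$. Each column has as many positive slots as negative ones. We can thus number the slots $k=1,\ldots,\bar k$, column after column, so that slot $k$ has sign $(-1)^k$. Let $s(k)$ be its row. Each nonzero column occupies a range $k'\le k\le k''$, with $k'$ odd and $k''$ even. On this range define
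\[
\alpha_k=\begin{cases}k,&k\text{ odd},\\k-1,&k\text{ even},\end{cases}\qquad\qquad
\beta_k=\begin{cases}k,&k\text{ even},\\k-1,&k\text{ odd},\ k\ne k',\\-k'',&k=k'.\end{cases}
\]
Take distinct odd primes $p_1,p_2,p_3>\max(2\bar k,S)$, and let $q=p_1p_2p_3$. Choose integers $r_k$ and $\tau_s$ whose residues modulo $(2,p_1,p_2,p_3)$ are $(k,\alpha_k,\beta_k,0)$ and $(0,0,0,s)$, respectively. Consider the $2\bar k$ points
\[
m_{k,\sigma}=\tau_{s(k)}+\sigma r_k,\qquad\sigma=\pm1.
\]

Each occupied class modulo $p_1$ contains exactly two of them, namely $(k,\sigma)$ and $(k+1,\sigma)$ with $k$ odd. Each occupied class modulo $p_2$ also contains exactly two. They are either $(k,\sigma)$ and $(k+1,\sigma)$ with $k\neq k''$ even, or $(k'',\sigma)$ and $(k',-\sigma)$. The two points of each of these pairs have opposite parity, so all the points are distinct modulo $2q$. Moreover, the pairs link all the points of a column into a single cycle. Finally, the class $s$ modulo $p_3$ contains exactly the points of row $s$.

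\step{Step 2: a discrete moment problem}
Let $\mathcal S$ be the complex span of the following integer sequences in the variable $m$, which we call \emph{generators}:
\[
\mathbf 1_{m\equiv r\ (2q)},\qquad(-1)^m\,m\,\mathbf 1_{m\equiv r\ (p_j)}\quad(j=1,2,3),\qquad(-1)^m\,m^2\,\mathbf 1_{m\equiv r\ (p_3)}.
\]
Here $r$ runs over all residues. For a generator $f$, let $\Lambda_\nu(f)=\sum_{k,\sigma}f(m_{k,\sigma})$, except that we add $8q^2(M(g_0+\nu g_1))_s$ when $f$ is the quadratic generator with $r=s\in\{1,\ldots,S\}$. The quadratic generators are linearly independent modulo the others, so $\Lambda_\nu$ extends linearly to $\mathcal S$.

Let $v$ be the indicator of a set of the form $\{m_{k,\sigma}+2q\,n_{k,\sigma}\}$, with integers $n_{k,\sigma}$. We determine when
\begin{equation}\label{eq:discrete}
\sum_mv(m)f(m)=\Lambda_\nu(f)\qquad\text{for all generators }f.
\end{equation}
For the periodic generators this is automatic. For the linear generators with $j=1,2$, it says that $n_{k,\sigma}$ agrees on the two points of each pair. Equivalently, $n_{k,\sigma}=n_a$ depends only on the column $a$; zero columns play no role. Since $m_{k,1}+m_{k,-1}=2\tau_{s(k)}$, the remaining conditions are
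\[
4q(Mn)_s=0,\qquad 8q\tau_s(Mn)_s+8q^2(Mn^2)_s=8q^2\big(M(g_0+\nu g_1)\big)_s\qquad(1\le s\le S).
\]
Thus \eqref{eq:discrete} holds if and only if $n_{k,\sigma}=n_a$ for a solution $n$ of \eqref{eq:dioph}.

\step{Step 3: the control system}
Let $h=\pi/q$. For $l\in\ZZ$, put $d_l=3$ if $l$ is an odd multiple of $q/p_3$. Otherwise, put $d_l=2$ if $l$ is an odd multiple of $q/p_1$ or $q/p_2$, and $d_l=1$ in the remaining cases. This sequence is even and $2q$-periodic, and $d_0=1$. When $l$ runs over the odd multiples of $q/p_j$, the sequences $e^{ilmh}$ span the space defined by $f(m+p_j)=-f(m)$. So do the sequences $(-1)^m\mathbf 1_{m\equiv r\ (p_j)}$. Consequently,
\[
\mathcal S=\operatorname{span}\big\{m^je^{ilmh}:\ l\in\ZZ,\ 0\le j<d_l\big\}.
\]
We take the harmonic system with these multiplicities and $\mathcal H=\{0,\ldots,2q(J+2)\}$, to which Lemma \ref{lem:sampling} applies. Its dimension is at most $12q(J+2)+1$, and $q$ depends only on $E$.

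A sequence in $\mathcal S$ that vanishes on $\NN$ is zero. Hence \eqref{eq:discrete} has a finitely supported solution $\bar v_\nu:\NN\to\QQ$ that is affine in $\nu$. We identify a sequence $v$ with the function equal to $v(m)$ on $(mh,(m+1)h)$, and define
\[
y+\nu z=\Phi(\rho_2\bar v_\nu),\qquad K_0=4\bar k.
\]
The entries of $y$ and $z$ are explicit integrals, and so they are computable.

If $\nu\in E$, a solution of \eqref{eq:dioph} with large entries gives a set of $2\bar k$ positive integers whose indicator $v$ satisfies \eqref{eq:discrete}. Since $\rho_1=0$, $u=\rho_2v$ is a staircase control with at most $K_0$ switches. By Lemma \ref{lem:sampling}(i), $\Phi(u)=y+\nu z$. This proves assertion 2. Assertion 1 follows by convexity and Lemma \ref{lem:finite}, as in the previous proof, because controls can be extended by the level $0$ to a common horizon.

Now let $u$ be a multilevel control with at most $J$ switches and $|\Phi(u)-y-\nu z|\le\delta$. The function $u-\rho_2\bar v_\nu$ has at most $J+1$ jumps outside $h\ZZ$. By Lemma \ref{lem:sampling}(ii), there is $\theta\in(0,h)$ such that $v(m)=u(\theta+mh)/\rho_2$ satisfies each equation of \eqref{eq:discrete} up to an error $C\delta$. The constant $C$ is independent of $u$, $T$ and $\nu$. Fix $\delta$ with $C\delta<c$.

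Since $\rho_1=0$, all the values of $v$ are normalized levels, including those sampled after time $T$. By $(*)$ applied to the periodic generators, $v$ is the indicator of a set $\{m_{k,\sigma}+2q\,n_{k,\sigma}\}$. Both sides of \eqref{eq:discrete} are then integers, so they are equal. By Step 2, $\nu\in E$. This proves assertion 3.
\end{proof}

\section{Consequences for the multilevel control problem}\label{sec:cons}

\subsection{Design on a fixed horizon}
The controls of \cite{BZ} switch when the adjoint observation $B^\top p(t)$ crosses one of $L-1$ thresholds. For the systems of Theorem \ref{thm:NP}, this observation is a trigonometric polynomial of degree at most $N$. Whenever it is nonconstant, it produces at most $2(L-1)N$ switches. Unless $\mathrm P=\mathrm{NP}$, no efficient method lowers the exponent in this count, even on very favourable data.

\begin{corollary}
Assume that $\mathrm P\ne\mathrm{NP}$. In the setting of Theorem \ref{thm:NP}, no polynomial-time algorithm returns, on every input satisfying \textup{(Y)}, a multilevel control with rational switching times, at most $N^{1-\varepsilon}$ switches and $|x(T)|\le\frac12N^{-\varepsilon}$.
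\end{corollary}

\begin{proof}
Run the algorithm for its time bound, count the switches of the output, and evaluate $|x(T)|$ to accuracy $\frac18N^{-\varepsilon}$. Accept if the count is at most $N^{1-\varepsilon}$ and the computed error is at most $\frac34N^{-\varepsilon}$. This test accepts in case (Y) and rejects in case (N).
\end{proof}

In particular, this applies to any polynomial-time scheme based on a total variation penalty, with or without a subsequent rounding.

\subsection{The solvable set and the controllability time}
Let $\Sigma_K=\{x_0:\kappa(x_0)\le K\}$. By Theorem \ref{thm:universal}, the trace of such a set on an arithmetic progression can be any of our sets $E$. This also has a quantitative consequence.

\begin{corollary}
In Theorem \ref{thm:universal}, let $E$ be undecidable. Then $\nu\mapsto\kappa(y+\nu z)$ is finite and not computable. Moreover, for $\nu\in E$ let $T_K(\nu)$ be the infimum of the horizons on which $y+\nu z$ can be steered to zero with $K$ switches. No computable function $\NN\to\NN$ bounds $T_K$ on $E$.
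\end{corollary}

\begin{proof}
The first claim is immediate. For the second, a null control with $K$ switches on $(0,T)$ has the form \eqref{eq:Du}. It yields a solution of \eqref{eq:dioph} with $|n_a|\le T+\max_k|\theta_k|$. A computable bound on $T_K$ would thus reduce membership in $E$ to a finite search.
\end{proof}

\begin{remark}\upshape
The system in Theorem \ref{thm:universal} cannot be replaced by a conservative one with invertible $A$. In that case \eqref{eq:Psi} shows that $\Sigma_K$ is bounded, so it contains only finitely many points of a nonconstant arithmetic progression.
\end{remark}

\subsection{Design on a free horizon}
For $\delta>0$, let $\kappa^\delta(x_0)$ be the minimum of $\kappa$ over the closed ball of radius $\delta$ about $x_0$. After time reversal, this is the least number of switches needed to reach that ball from the origin.

\begin{corollary}
Assume that $\rho_1=0$, and let $\phi:\NN\to\NN$ be any function. No algorithm, given a harmonic system, $x_0\in\QQ^N$ and a rational $\delta>0$ with $\kappa^\delta(x_0)<\infty$, always returns an integer between $\kappa^\delta(x_0)$ and $\phi(\kappa^\delta(x_0))$.
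\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:gap} with $E$ undecidable and $J=\max\{K_0,\phi(0),\ldots,\phi(K_0)\}$. We may take its constant $\delta$ rational. Given $\nu$, compute a rational $x_0$ within $\delta/2$ of $y+\nu z$, and run the algorithm with tolerance $\delta/2$. The output is at most $J$ if $\nu\in E$, and it exceeds $J$ otherwise. This would decide $E$.
\end{proof}

\section{Conclusions and open problems}\label{sec:end}

Convex duality is well suited to producing multilevel controls, but our results show that the fewest switches are in general out of its reach, and out of reach of other methods as well. On a fixed horizon the obstruction is NP-hardness, with a gap from $N^\varepsilon$ to $N^{1-\varepsilon}$. On a free horizon it is unconditional. The following questions are not settled here.

\begin{itemize}
\item[1.] \textbf{Conservative and dissipative dynamics.} Theorems \ref{thm:universal} and \ref{thm:gap} use Jordan blocks of size three on the imaginary axis. We do not know whether $\kappa$ is computable, say for rational data, when $A$ is skew-symmetric or stable.

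\item[2.] \textbf{Levels of both signs.} Theorem \ref{thm:universal} covers these levels, but only for exact steering and the exact minimum. The gap and the tolerance in Theorem \ref{thm:gap} rely on $\rho_1=0$. Is a constant-factor approximation possible for $\mathcal R=\{-1,1\}$ on a free horizon?

\item[3.] \textbf{Special sets of harmonics.} The sets $\mathcal H$ in the proof of Theorem \ref{thm:NP} are unions of four arithmetic progressions chosen by the reduction. The theorem does not address the particular sets used in power converters, such as the odd harmonics not divisible by three.
\end{itemize}

\appendix
\section{Technical results}

The first lemma is a classical construction from the Markov moment problem (see \cite{KN}), whose short proof we recall.

\begin{lemma}\label{lem:finite}
Consider a harmonic system and an integer $\Omega\ge\max\mathcal H$. Let $\bar u:(0,T)\to[\rho_k,\rho_{k+1}]$ be measurable. There is a step function $u:(0,T)\to\{\rho_k,\rho_{k+1}\}$ with $\Phi(u)=\Phi(\bar u)$. Its switches are zeros of a nonzero real linear combination of $\cos((\Omega+1)t)$ and the real components of $e^{-tA}B$.
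\end{lemma}

\begin{proof}
As $v$ runs over the measurable functions $(0,T)\to[\rho_k,\rho_{k+1}]$, the points
\[
\Big(\Phi(v),\ \int_0^Tv(t)\cos((\Omega+1)t)\,dt\Big)
\]
form a convex subset of $\RR^{N+1}$, which is compact by weak-$*$ compactness. Choose $u$ maximizing the last coordinate subject to $\Phi(u)=\Phi(\bar u)$. Its image is a boundary point. A supporting hyperplane gives a nontrivial combination $f$ of the stated functions such that $u$ maximizes $\int_0^Tfv\,dt$. These functions are analytic and linearly independent, so $f$ has finitely many zeros in $[0,T]$. Almost everywhere, $u=\rho_{k+1}$ where $f>0$ and $u=\rho_k$ where $f<0$.
\end{proof}

The next lemma rests on the Davis--Putnam--Robinson--Matiyasevich theorem (\cite{Ma}): for each recursively enumerable $E\subset\NN$ there is an integer polynomial $P$ such that $\nu\in E$ if and only if $P(\nu,\cdot)$ has an integer zero. We need a form in which the \emph{same} matrix acts on $n$ and on $n^2$, because a linear system cannot prescribe the moment against $t^2e^{it}$ without prescribing the one against $te^{it}$.

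\begin{lemma}\label{lem:dioph}
Let $E\subset\NN$ be recursively enumerable, with at least two elements. There are a finite set $\Gamma$, a nonzero integer matrix $M$ whose rows sum to zero, and $g_0,g_1\in\QQ^\Gamma$ such that, for $\nu\in\NN$, system \eqref{eq:dioph} has a solution in $\ZZ^\Gamma$ if and only if $\nu\in E$.
\end{lemma}

\begin{proof}
Replace $\nu$ in $P$ by an unknown $\xi_2$, and introduce unknowns for the intermediate products. This turns $P=0$ into equations of degree at most two. Homogenize them to degree two with an unknown $\xi_1$, and add the equations $\xi_1^2=1$ and $\xi_1\xi_2=\nu$. Since $\xi$ may be replaced by $-\xi$, we have $\nu\in E$ if and only if
\begin{equation}\label{eq:quadratic}
Q(\xi\xi^\top)=(1,\nu,0,\ldots,0)
\end{equation}
has a solution $\xi\in\ZZ^r$. Here $Q$ is a rational linear map on symmetric matrices, independent of $\nu$. Interpolating between solutions for two elements of $E$, we find rational symmetric matrices $Y_0,Y_1$ with $Q(Y_0+\nu Y_1)=(1,\nu,0,\ldots,0)$ for all $\nu$.

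Let $\Gamma=\{0,1,2,3,4\}^r$, so that a polynomial of degree at most four is determined by its values on $\Gamma$. Let $U\subsetneq\QQ^\Gamma$ be the space of the rational polynomials
\[
a\longmapsto b+\langle\beta,a\rangle+a^\top Ya,\qquad Y=Y^\top,\quad Q(Y)=0.
\]
Take an integer matrix $M$ with kernel $U$, and put $g_j(a)=a^\top Y_ja$. The rows of $M$ sum to zero because $U$ contains the constants.

If $\xi$ solves \eqref{eq:quadratic}, then $n_a=\langle\xi,a\rangle$ solves \eqref{eq:dioph}. Conversely, let $n\in\ZZ^\Gamma$ solve \eqref{eq:dioph}. Then $n$ is a polynomial of degree at most two, whose square agrees on $\Gamma$ with another such polynomial. The agreement holds identically, so $n$ is affine: $n_a=b+\langle\xi,a\rangle$. Taking differences shows that $\xi\in\ZZ^r$. The quadratic part of $n^2-g_0-\nu g_1\in U$ has matrix $\xi\xi^\top-Y_0-\nu Y_1$, which gives \eqref{eq:quadratic}.
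\end{proof}

We turn to the infinitesimal deformations of the blocks used for Theorem \ref{thm:universal}.

\begin{lemma}\label{lem:rigid}
Let $\theta$ be a block that contains a standard block \eqref{eq:standard}. Then the differential at $\theta$ of the map $F$ in \eqref{eq:F} is onto $\CC^2$. Moreover, none of the following linear forms vanishes identically on $\ker dF$:
\begin{itemize}
\item[(i)] $d\theta_k$, and $d\theta_k-d\theta_{k'}$ for $k\ne k'$;
\item[(ii)] $d\big(\sum_kn_kw_ke^{i\theta_k}\big)$, where the integers $n_k$ are not all equal.
\end{itemize}
\end{lemma}

\begin{proof}
The twelve times of the standard block form six pairs $\{\tau,\tau+\pi\}$, with
\[
\tau\in\{\varphi,\varphi+\eta\}+\{0,2\pi/3,4\pi/3\}.
\]
These six values of $\tau$ are distinct modulo $\pi$. Let $W$ be the real span of $\cos t$, $\sin t$, $t\cos t$ and $t\sin t$. Differentiation is bijective on $W$. So the real combinations of the four real components of $dF$, which are exactly the real forms vanishing on $\ker dF$, are the forms $\sum_kw_kf(\theta_k)\,d\theta_k$ with $f\in W$.

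Write $f=f_0+tf_1$, with $f_0,f_1$ in the span of $\cos t$ and $\sin t$. If $f$ vanishes on a pair $\{\tau,\tau+\pi\}$, then $f_0(\tau)=f_1(\tau)=0$. If it vanishes on two pairs, it follows that $f=0$. This proves surjectivity. It also proves (i), since a function $f$ representing one of those forms would vanish on at least four pairs.

Suppose that a form as in (ii) vanishes on $\ker dF$. Treating its real and imaginary parts separately, we find $c_1,\ldots,c_4\in\CC$ with
\[
n_k=c_1+c_2e^{-2i\theta_k}+\theta_k\big(c_3+c_4e^{-2i\theta_k}\big)\qquad\text{for all }k.
\]
Take imaginary parts at the two points of a pair. We see that $\operatorname{Im}(c_1+c_2e^{-2i\tau})$ and $\operatorname{Im}(c_3+c_4e^{-2i\tau})$ vanish for all six values of $\tau$. This forces $c_2=c_4=0$, so $n_k=c_1+c_3\theta_k$. Then $c_3\pi$ and $c_3\eta$ are both integers. As $\eta/\pi$ is irrational, $c_3=0$ and all the $n_k$ are equal, a contradiction.
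\end{proof}

The last lemma bounds the discrete moments of suitably chosen samples of a step function. Its constants do not depend on the length of the support or on the distances between the jumps.

\begin{lemma}\label{lem:sampling}
Let $q,J\ge1$ be integers and $h=\pi/q$. Let $(d_l)_{l\in\ZZ}$ be an even, $2q$-periodic sequence of positive integers with $d_0=1$. Consider the harmonic system with $\mathcal H=\{0,\ldots,2q(J+2)\}$, and let $\mathcal S$ be the span of the sequences $m^je^{ilmh}$, $0\le j<d_l$. There are constants $C_f$, $f\in\mathcal S$, such that the following holds for every real step function $w$ with compact support in $[0,\infty)$.
\begin{itemize}
\item[(i)] If $w$ equals a constant $w_m$ on each cell $(mh,(m+1)h)$, and $\sum_mw_mf(m)=0$ for all $f\in\mathcal S$, then $\Phi(w)=0$.
\item[(ii)] If $w$ has at most $J+1$ jumps outside $h\ZZ$, there is $\theta\in(0,h)$ such that $\theta+h\ZZ$ contains no jump and
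\[
\Big|\sum_mw(\theta+mh)f(m)\Big|\le C_f\,|\Phi(w)|\qquad\text{for all }f\in\mathcal S.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because the sequence $m\mapsto\int_{mh}^{(m+1)h}t^je^{ilt}\,dt$ belongs to $\mathcal S$ when $j<d_l$.

For (ii), call \emph{nodes} the point $1$ and the points $e^{2iqt}$, where $t$ is a jump of $w$. There are at most $J+2$ nodes. Choose $\theta\in(0,h)$ so that $e^{2iq\theta}$ is at angular distance at least $\pi/(J+2)$ from all of them. For $t\notin\theta+h\ZZ$, let $\vartheta\in(\theta-h,\theta)$ be the representative of $t$ modulo $h$. As a function of $Z=e^{2iqt}$, it is a branch of $(2iq)^{-1}\log Z$, cut along the ray through $e^{2iq\theta}$.

Given an entire function $\psi$, let $P_\psi$ be the Lagrange polynomial interpolating $\psi(\vartheta(Z))$ at the nodes. Its degree is at most $J+1$. If $\omega$ is the monic polynomial whose simple roots are the nodes, Hermite's formula reads
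\[
P_\psi(Z)=\frac1{2\pi i}\oint\frac{\omega(\zeta)-\omega(Z)}{\zeta-Z}\,\frac{\psi(\vartheta(\zeta))}{\omega(\zeta)}\,d\zeta .
\]
We integrate over the boundary of the part of the annulus $\{1/2<|\zeta|<2\}$ at angular distance more than $\pi/(2J+4)$ from the cut. On this contour $\vartheta$ is uniformly bounded, and $|\omega|$ is bounded below in terms of $J$. Hence the coefficients of $P_\psi$ are bounded in terms of $\psi$, $q$ and $J$ only.

Let $g(t)$ be either $t$ or one of the functions $t^je^{ilt}$ with $0<|l|\le q$ and $j<d_l$. In the second case,
\[
g(t-\vartheta)=\sum_{k=0}^j\binom jk\,t^ke^{ilt}\,(-\vartheta)^{j-k}e^{-il\vartheta},
\]
and in the first case $g(t-\vartheta)=t-\vartheta$. Replace each function $\psi(\vartheta)$ in these expressions by $P_\psi(e^{2iqt})$. We obtain a smooth function $\tilde g$ with $\tilde g(t)=g(t-\vartheta)$ at every jump of $w$. By the periodicity of $(d_l)$, its derivative is a combination, with bounded coefficients, of functions $t^ke^{il't}$ with $|l'|\le2q(J+2)$ and $k<d_{l'}$. Since $w$ is real and $(d_l)$ is even, \eqref{eq:moments} gives
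\[
\Big|\int w\,\tilde g'\,dt\Big|\le C\,|\Phi(w)|,
\]
with $C$ independent of $w$.

On the interval $(\theta+(m-1)h,\theta+mh)$ we have $t-\vartheta=mh$. Integration and summation by parts therefore give
\begin{align*}
\int w\,\tilde g'\,dt=-\int\tilde g\,d(Dw)&=-\sum_mg(mh)\big(w(\theta+mh)-w(\theta+(m-1)h)\big)\\
&=\sum_mw(\theta+mh)\big(g((m+1)h)-g(mh)\big).
\end{align*}
It remains to note that the sequences $g((m+1)h)-g(mh)$ span $\mathcal S$. Indeed, $g(t)=t$ gives the constants. For $0<|l|\le q$ we have $e^{ilh}\ne1$, so the difference operator is invertible on the span of the sequences $m^je^{ilmh}$, $j<d_l$.
\end{proof}

\end{document}
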